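\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\nrank}{nrank}
\DeclareMathOperator{\nullspace}{null}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\trace}{trace}
\DeclareMathOperator{\vect}{vec}
\newcommand{\tran}{\mathsf{T}}
\newcommand{\herm}{\mathsf{H}}
\newcommand{\C}{\mathbb{C}}

\title{A short proof of the linearization theorem for a quadratic rational
eigenvector nonlinearity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Janssens, Meerbergen and Michiels linearized a Hermitian eigenvalue problem of
order $n$ with one quadratic rational eigenvector nonlinearity, assuming that
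the mass matrix and the denominator are positive definite. They embedded its
eigenvalues in a pencil of operator determinants, decided when the leading
coefficient is invertible, and found an invariant subspace that filters
spurious eigenvalues. We give a short, self-contained proof of these results
under the same definiteness assumptions. Their embedding step is kept. The
rest of the analysis is read off from one block formula: the invertibility
criterion follows from one inner product, and the invariance from one dimension
count. The invariance is obtained for every shift at which the pencil is
invertible, without the additional hypotheses used before. The formula also
gives a Hermitian pencil of order $n^2$, instead of $2n^2-n$, that is singular
at every eigenvalue of the nonlinear problem. Its leading coefficient is
invertible whenever that of the larger pencil is.
\end{abstract}

\section{Introduction}
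\label{sec:intro}

We consider the eigenvalue problem with eigenvector nonlinearity (NEPv)
\begin{equation}
\label{eq:nepv}
Av=\lambda Bv+\frac{v^\herm Pv}{v^\herm Qv}\,Cv,
\qquad \lambda\in\C,\quad v\in\C^n\setminus\{0\}.
\end{equation}
Throughout, $n\ge2$, the matrices $A,B,C,P,Q\in\C^{n\times n}$ are Hermitian,
and $B$ and $Q$ are positive definite.

Eigenvector nonlinearities occur in electronic structure theory, in the
Gross--Pitaevskii equation and in data analysis. The usual solvers are
iterations such as the self-consistent field method, whose convergence requires
conditions on the problem \cite{CZBL}. For special nonlinearities one can pass
to a problem that is linear in the eigenvector. Claes, Jarlebring, Meerbergen
and Upadhyaya \cite{CJMU} did so for quotients of linear forms, through a
multiparameter eigenvalue problem (MEP). Jarlebring and Lithell \cite{JL}
converted certain quadratic nonlinearities of low rank into eigenvalue
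nonlinearities. A related two-parameter construction, for critical points of
eigencurves, is due to Plestenjak \cite{P}.

Janssens, Meerbergen and Michiels \cite{JMM} linearized \eqref{eq:nepv} by a
generalized eigenvalue problem (GEP) $\Delta_1z=\lambda\Delta_0z$ of order
$2n^2-n$. Their linearization theorem has three parts
\cite[Theorems 3.1, 3.7 and 3.5]{JMM}: solutions of the NEPv solve a certain
MEP; an explicit condition decides whether $\Delta_0$ is invertible; and if it
is, the MEP is equivalent to a system of GEPs. The second part is what
guarantees that the pencil has a finite spectrum. It is proved through an
auxiliary pencil, using a Cholesky factorization, a discriminant, the equality
case of the Cauchy--Schwarz inequality and the solvability theory of generalized
Sylvester equations. The third part is quoted from Atkinson \cite{A}. Two
further theorems support the Arnoldi methods of \cite{JMM}. Theorem~4.2 there
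gives an invariant subspace under either of two additional hypotheses. Its two
proofs use, respectively, a compressed pencil with the Cayley--Hamilton theorem,
and an eigenvector basis with the eigenvalue count for rectangular MEPs.
Theorem~4.6 there treats singular pencils.

In this note we prove all five statements using only elementary linear algebra.
The point is to partition the operator determinants themselves into blocks.
Then $\Delta_0$ is a saddle point matrix with a positive definite block, and one
inner product gives its null space. Moreover, $\Delta_0$ and $\Delta_1$ map the
candidate invariant subspace into one space of the same dimension, which proves
the invariance and removes the additional hypotheses.

Several ingredients are not ours. The construction and the five statements are
from \cite{JMM}. So is the proof of the first part, which is a single
observation that we do not claim to shorten. The third part is a case of
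Atkinson's theorem, for which we include a direct verification. The inner
product argument is standard for saddle point matrices \cite[Section 3]{BGL}.
The fact that the relevant operators send symmetric tensors to skew symmetric
ones is used in \cite[Lemma 4.1 and Theorem 4.3]{JMM}. It also underlies
Alsubaie's compression of rectangular MEPs, as presented by Hochstenbach,
Ko\v{s}ir and Plestenjak \cite[Section 3.1]{HKP}. Our contribution is to apply
these facts to the whole pencil, so that the auxiliary results are not needed.

Section~\ref{sec:problem} fixes notation. Section~\ref{sec:lin} proves the
linearization theorem and derives the smaller pencil. The two theorems behind
the Arnoldi methods are proved in Section~\ref{sec:num}, and
Section~\ref{sec:concl} concludes.

\section{Problem properties}
\label{sec:problem}

For $\lambda,\mu\in\C$ write $M=A-\lambda B-\mu C$ and $S=P-\mu Q$. If
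$(\lambda,v)$ solves \eqref{eq:nepv}, we always take
$\mu=v^\herm Pv/v^\herm Qv$. This number is real, and hence so is
$\lambda=v^\herm(A-\mu C)v/v^\herm Bv$. Thus $M$ is Hermitian and
\begin{equation}
\label{eq:basic}
Mv=0,\qquad v^\herm M=0,\qquad v^\herm Sv=0.
\end{equation}

By an eigenvector of $(C,B)$ we mean one of $B^{-1}C$. This matrix is
diagonalizable, being similar to the Hermitian matrix $B^{-1/2}CB^{-1/2}$.

We identify a matrix $X$ with $\vect(X)$. Then $F\otimes G$ acts as
$X\mapsto GXF^\tran$, the vector $v\otimes w$ is the matrix $wv^\tran$, and the
Euclidean inner product is $\langle X,Y\rangle=\trace(X^\herm Y)$. The words
\emph{symmetric} and \emph{skew symmetric} refer to the transpose without
conjugation.

\section{Linearization}
\label{sec:lin}

\subsection{Compact linearization}

Following \cite{JMM}, fix any $R\in\C^{n\times(n-1)}$ of full column rank and set
\[
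\hat A=\begin{bmatrix}0&R^\herm A\\AR&P\end{bmatrix},\qquad
\hat B=\begin{bmatrix}0&R^\herm B\\BR&0\end{bmatrix},\qquad
\hat C=\begin{bmatrix}0&R^\herm C\\CR&Q\end{bmatrix}.
\]
With $\hat M=\hat A-\lambda\hat B-\mu\hat C$, the MEP asks for nonzero $v$ and
$w$ such that
\begin{equation}
\label{eq:mep}
Mv=0,\qquad
\hat Mw=\begin{bmatrix}0&R^\herm M\\MR&S\end{bmatrix}w=0.
\end{equation}
Its operator determinants are
\[
\Delta_0=B\otimes\hat C-C\otimes\hat B,\qquad
\Delta_1=A\otimes\hat C-C\otimes\hat A,\qquad
\Delta_2=B\otimes\hat A-A\otimes\hat B,
\]
and the associated system of GEPs is
\begin{equation}
\label{eq:gep}
\Delta_1z=\lambda\Delta_0z,\qquad \Delta_2z=\mu\Delta_0z.
\end{equation}
Expanding the products gives, for all $\lambda$ and $\mu$,
\begin{equation}
\label{eq:shift}
\Delta_1-\lambda\Delta_0=M\otimes\hat C-C\otimes\hat M,\qquad
\Delta_2-\mu\Delta_0=B\otimes\hat M-M\otimes\hat B.
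\end{equation}

We view $z$ as a $(2n-1)\times n$ matrix with an upper block
$W\in\C^{(n-1)\times n}$ and a lower block $V\in\C^{n\times n}$. Block
multiplication gives the formula on which this note rests:
\begin{equation}
\label{eq:block}
\Delta_j\begin{bmatrix}W\\V\end{bmatrix}
=\begin{bmatrix}R^\herm D_j(V)\\ D_j(RW)+E_j(V)\end{bmatrix},\qquad j=0,1,
\end{equation}
where
\begin{align*}
D_0(X)&=CXB^\tran-BXC^\tran, & E_0(X)&=QXB^\tran,\\
D_1(X)&=CXA^\tran-AXC^\tran, & E_1(X)&=QXA^\tran-PXC^\tran.
\end{align*}
These four operators are self-adjoint, because they are real linear combinations
of Kronecker products of Hermitian matrices. The operator $E_0=B\otimes Q$ is
positive definite.

\begin{lemma}
\label{lem:null}
The null space of $\Delta_0$ consists of the matrices
$\left[\begin{smallmatrix}W\\0\end{smallmatrix}\right]$ for which $U=RW$
satisfies $CUB^\tran=BUC^\tran$. For such a matrix, $\col(U)$ is spanned by
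eigenvectors of $(C,B)$.
\end{lemma}

\begin{proof}
If both blocks on the right of \eqref{eq:block} vanish for $j=0$, then
\[
\langle V,E_0(V)\rangle=-\langle V,D_0(RW)\rangle
=-\langle R^\herm D_0(V),W\rangle=0,
\]
so $V=0$. For $V=0$, the two equations reduce to $D_0(U)=0$. Written as
$(B^{-1}C)U=U(B^{-1}C)^\tran$, this shows that $\col(U)$ is invariant under the
diagonalizable matrix $B^{-1}C$. It is therefore spanned by eigenvectors.
\end{proof}

\begin{theorem}[Linearization theorem {\cite[Theorems 3.1, 3.7 and 3.5]{JMM}}]
\label{thm:main}
Let $R\in\C^{n\times(n-1)}$ have full column rank.
\begin{enumerate}
\item[(a)] If $(\lambda,v)$ solves \eqref{eq:nepv}, then there are
$\mu\in\mathbb R$ and a nonzero
$w=\left[\begin{smallmatrix}w_1\\ \alpha v\end{smallmatrix}\right]$, with
$w_1\in\C^{n-1}$ and $\alpha\in\C$, such that \eqref{eq:mep} holds. The vector
$z=v\otimes w$ solves \eqref{eq:gep}.
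\item[(b)] $\Delta_0$ is singular if and only if $CRx=\theta BRx$ for some
$\theta\in\C$ and some $x\ne0$.
\item[(c)] If $\Delta_0$ is nonsingular, then \eqref{eq:mep} and \eqref{eq:gep}
are equivalent: for every $(\lambda,\mu)\in\C^2$, the solutions $z$ of
\eqref{eq:gep} form the space $\nullspace(M)\otimes\nullspace(\hat M)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) By \eqref{eq:basic}, $v^\herm$ annihilates the square matrix
$[\,MR\ \ Sv\,]$, so $MRw_1+\alpha Sv=0$ for some $(w_1,\alpha)\neq0$. Together
with $Mv=0$ this is \eqref{eq:mep}, and \eqref{eq:shift} gives \eqref{eq:gep}.

(b) If $\Delta_0$ is singular, Lemma~\ref{lem:null} gives $U=RW\ne0$, and
$\col(U)\subseteq\col(R)$ contains an eigenvector $Rx$ of $(C,B)$. Conversely,
if $Rx$ is an eigenvector, then $W=x(Rx)^\tran\ne0$ satisfies the condition of
the lemma.

(c) By \eqref{eq:shift}, the stated space consists of solutions. Conversely, let
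$z$ solve \eqref{eq:gep} and put $y=(B^{-1}M\otimes I)z$. By \eqref{eq:shift},
the second equation says that $(I\otimes\hat M)z=(I\otimes\hat B)y$. The first
then becomes $(B\otimes\hat C)y=(C\otimes\hat B)y$, that is, $\Delta_0y=0$.
Hence $y=0$. So $z$ is annihilated by both $M\otimes I$ and $I\otimes\hat M$,
which means that $z\in\nullspace(M)\otimes\nullspace(\hat M)$.
\end{proof}

\subsection{A linearization of order $n^2$}

This subsection is a by-product and is not used in the proofs of the other
results. Transposing the definition of $D_j$ gives
\begin{equation}
\label{eq:swap}
D_j(X)^\tran=-D_j(X^\tran),
\end{equation}
so $D_j$ sends symmetric matrices to skew symmetric ones and vice versa. Write
$X_\pm=\frac12(X\pm X^\tran)$ and define
\[
L_j(X)=D_j(X)+\bigl(E_j(X_+)\bigr)_+,\qquad X\in\C^{n\times n},\quad j=0,1.
\]
Since $X\mapsto X_+$ is an orthogonal projector, $L_0$ and $L_1$ are Hermitian
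matrices of order $n^2$. They do not involve $R$. The definition is suggested by
the two-sided projection in \cite[Theorem 4.3]{JMM} and by the compression in
\cite[Section 3.1]{HKP}.

\begin{proposition}
\label{prop:small}
Every eigenvalue $\lambda$ of \eqref{eq:nepv} satisfies
$\det(L_1-\lambda L_0)=0$. If $(C,B)$ has $n$ distinct eigenvalues, then $L_0$
is nonsingular, and so \eqref{eq:nepv} has at most $n^2$ eigenvalues.
\end{proposition}

\begin{proof}
Given a solution $(\lambda,v)$, apply Theorem~\ref{thm:main}(a) with
$\col(R)=v^\perp$. Put $u=Rw_1$, $U=uv^\tran$, $V=\alpha vv^\tran$,
$D=D_1-\lambda D_0$ and $E=E_1-\lambda E_0$. Then $D(V)=0$, because
$(A-\lambda B)v=\mu Cv$. The lower block of \eqref{eq:block} gives
$D(U)+E(V)=0$, whose symmetric part is $D(U_-)+E(V)_+=0$ by \eqref{eq:swap}.
Hence $L_1-\lambda L_0$ annihilates $V+U_-$. This matrix is nonzero: either
$\alpha\ne0$, and then $V\neq0$, or $0\ne u\perp v$, and then $U_-\ne0$.

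Now let $L_0(X)=0$. The skew symmetric and symmetric parts of this equation are
$D_0(X_+)=0$ and $D_0(X_-)+E_0(X_+)_+=0$. As in Lemma~\ref{lem:null}, pairing
the second with $X_+$ gives $X_+=0$. So $X$ is skew symmetric and $D_0(X)=0$.
Write $X=\sum_{i,k} y_{ik}t_it_k^\tran$, where the $t_i$ form a basis with
$Ct_i=\theta_iBt_i$. Then
\[
0=D_0(X)=\sum_{i,k}(\theta_i-\theta_k)\,y_{ik}\,(Bt_i)(Bt_k)^\tran .
\]
If the $\theta_i$ are distinct, then $y_{ik}=0$ for $i\ne k$, and $y_{ii}=0$ by
skew symmetry. Thus $X=0$.
\end{proof}

An eigenspace of dimension at least two meets every hyperplane $\col(R)$
nontrivially. By Theorem~\ref{thm:main}(b), $L_0$ is therefore nonsingular
whenever $\Delta_0$ is nonsingular for some $R$. The bound $n^2$ was obtained in
\cite[Theorem 2.4]{JMM} from B\'ezout's theorem, under the different hypothesis
that an associated polynomial system has finitely many solutions. We do not
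claim that every eigenvalue of $(L_1,L_0)$ is an eigenvalue of \eqref{eq:nepv}.

\section{Consequences for numerical methods}
\label{sec:num}

\subsection{Nonsingular pencil}

The eigenvectors $z=wv^\tran$ of Theorem~\ref{thm:main}(a) lie in
\[
\mathcal Z=\left\{\begin{bmatrix}W\\V\end{bmatrix}: V=V^\tran\right\}.
\]
The filtering Arnoldi method of \cite{JMM} starts in $\mathcal Z$ and relies on
the shift-and-invert iterates remaining there.

\begin{theorem}
\label{thm:inv}
If $\sigma\in\C$ and $\Delta_1-\sigma\Delta_0$ is nonsingular, then
$(\Delta_1-\sigma\Delta_0)^{-1}\Delta_0\,\mathcal Z\subseteq\mathcal Z$.
\end{theorem}

\begin{proof}
With the same block sizes as in $\mathcal Z$, let
\[
\mathcal Y=\left\{\begin{bmatrix}F\\G\end{bmatrix}:
F\overline R\ \text{is skew symmetric}\right\}.
\]
If $V$ is symmetric, then $D_j(V)$ is skew symmetric by \eqref{eq:swap}, and so
is $R^\herm D_j(V)\overline R$. Hence \eqref{eq:block} shows that $\Delta_0$ and
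$\Delta_1$ map $\mathcal Z$ into $\mathcal Y$.

Symmetry of a matrix of order $n$ and skew symmetry of a matrix of order $n-1$
each amount to $\frac12n(n-1)$ independent linear conditions. As
$F\mapsto F\overline R$ maps onto $\C^{(n-1)\times(n-1)}$, it follows that
$\dim\mathcal Y=\dim\mathcal Z$. Therefore
$(\Delta_1-\sigma\Delta_0)\mathcal Z=\mathcal Y\supseteq\Delta_0\mathcal Z$.
\end{proof}

In standard terminology, $\mathcal Z$ is a deflating subspace \cite{S}.
Theorem~\ref{thm:inv} contains \cite[Theorem 4.2]{JMM}. That theorem assumes in
addition that $\Delta_0$ is nonsingular, and that either a compressed pencil of
order $\frac12n(n-1)$ is regular or \eqref{eq:gep} has $2n^2-n$ distinct
eigentuples. None of these assumptions is needed.

\subsection{Singular pencil}

For a pencil that may be singular, $\lambda$ is called an eigenvalue if
$\rank(\Delta_1-\lambda\Delta_0)$ is less than the normal rank
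$\nrank(\Delta_1,\Delta_0)=\max_\nu\rank(\Delta_1-\nu\Delta_0)$. The next result
is \cite[Lemma 4.5 and Theorem 4.6]{JMM}, where it is stated for
$\rank(C)<n-1$.

\begin{theorem}
\label{thm:sing}
Assume that $\col(R)$ contains no eigenvector of $(C,B)$ with a nonzero
eigenvalue. Then $\nullspace(\Delta_0)\subseteq\nullspace(\Delta_1)$, and every
solution $(\lambda,v)$ of \eqref{eq:nepv} with $Cv\ne0$ satisfies
\[
\rank(\Delta_1-\lambda\Delta_0)<\rank(\Delta_0)=\nrank(\Delta_1,\Delta_0).
\]
\end{theorem}

\begin{proof}
Let $Z=\left[\begin{smallmatrix}W\\0\end{smallmatrix}\right]
\in\nullspace(\Delta_0)$ and $U=RW$. Lemma~\ref{lem:null} and the assumption give
$CU=0$, and then $BUC^\tran=CUB^\tran=0$ gives $UC^\tran=0$. Hence $D_1(U)=0$,
so $\Delta_1Z=0$ by \eqref{eq:block}. Thus
$\rank(\Delta_1-\nu\Delta_0)\le\rank(\Delta_0)$ for all $\nu$. Equality holds
for large $|\nu|$, since a small perturbation of $\Delta_0$ cannot lower its
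rank.

As $R$ is injective, we also have $ZC^\tran=0$ for every
$Z\in\nullspace(\Delta_0)$. But the null vector $wv^\tran$ of
$\Delta_1-\lambda\Delta_0$ from Theorem~\ref{thm:main}(a) satisfies
$wv^\tran C^\tran=w(Cv)^\tran\ne0$. So $\nullspace(\Delta_1-\lambda\Delta_0)$
strictly contains $\nullspace(\Delta_0)$.
\end{proof}

\section{Conclusion and outlook}
\label{sec:concl}

The analysis of the linearization in \cite{JMM} reduces to two properties of the
block formula \eqref{eq:block}. Positivity of $B\otimes Q$ determines the null
space of $\Delta_0$, and with it the invertibility criterion and the rank drop
of Theorem~\ref{thm:sing}. The exchange of symmetric and skew symmetric matrices
gives the invariant subspace. Together they yield the pencil of order $n^2$. We
have not studied whether shifted systems with that pencil can be solved as
cheaply as the Sylvester equations in \cite{JMM}, nor have we considered several
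nonlinear terms.

\end{document}
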